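\documentclass[leqno,12pt]{amsart}
\usepackage{amssymb,mathrsfs,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\me}{me}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\dc}{d_{\mathrm{conc}}}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newtheorem{corollary}[theorem]{\indent\sc Corollary}
\newtheorem{proposition}[theorem]{\indent\sc Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\indent\sc Definition}
\newtheorem{remark}[theorem]{\indent\sc Remark}

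\begin{document}

\title[Rigidity and Reconstruction of Data Sets]{Rigidity and Reconstruction of Measured Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hanika, Schneider and Stumme proved that the observable distance is a metric on the isomorphism classes of geometric data sets, whose features must generate a separable complete metric. We admit any non-empty closed family of random variables on a standard probability space as a feature set, and determine exactly how far their theorem extends. Such a data set is determined by the closures of its sets of finite joint laws if and only if every tight sequence of features has a subsequence that converges in measure or consists of interchangeable features. We also give a necessary and sufficient condition for a data set to be isomorphic to every data set at observable distance zero from it. Among the closed classes that are stable under selecting features and composing them with $1$-Lipschitz functions, there is a largest one on which the observable distance is a metric. It is complete and properly contains the completion of the space of geometric data sets, which we describe. As an application, we characterize the extended metric measure spaces that are determined by their pyramid.
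\end{abstract}

\maketitle

\section*{Introduction}

A learning procedure sees its data through a family of real-valued features. Following Pestov's study of intrinsic dimension~\cite{Pestov}, Hanika, Schneider and Stumme~\cite{HSS} made this family part of the mathematical model. Their \emph{geometric data sets} are triples $(X,F,\mu)$ in which $d_F(x,y)=\sup_{f\in F}|f(x)-f(y)|$ is a separable complete metric and $\mu$ is a Borel probability measure of full support. Their main theorem~\cite[Theorem~3.10]{HSS} states that an adaptation $\dc$ of Gromov's observable distance~\cite{Gromov} is a metric on the set $\mathbf D$ of isomorphism classes. Its substance is that distance zero forces isomorphism. The assumption on $d_F$ excludes features as simple as the threshold functions on an interval or the family of all linear forms, although $\dc$ makes sense for any measurable features. One may therefore ask what the theorem really requires.

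Two lines of recent work bear on this question. Yokota proved that $(\mathbf D,\dc)$ is not separable and that $\dc$ is attained by a coupling~\cite{Y1}. He also embedded geometric data sets into compact spaces built from the joint laws of finitely many features~\cite{Y2,Y3}. These results retain the assumption on $d_F$. Gigli, Suzuki and Vincini~\cite{GSV} allow non-separable extended metrics, with all measurable $1$-Lipschitz functions as features. They show that $\dc$ is a complete metric on the spaces for which these functions are compact modulo constants, that these spaces form the completion of Gromov's space, and that each of them is determined by its pyramid. They also give an example where the last conclusion fails without compactness.

We replace these sufficient conditions by necessary and sufficient ones. A \emph{measured data set} is a standard probability space with an arbitrary non-empty closed set of random variables (Definition~\ref{def:mds}). We call it \emph{rigid} if every measured data set at distance zero from it is isomorphic to it. We call it \emph{reconstructible} if the same conclusion already follows when the closures of the sets of finite joint laws agree. Theorem~\ref{thm:reconstruction} shows that a data set is reconstructible precisely when each tight sequence of features has a subsequence that converges or consists of interchangeable features. Theorem~\ref{thm:rigidity} characterizes rigidity in terms of the automorphisms of the data set. Next we show that rigidity survives all selections and $1$-Lipschitz transformations of features exactly when the data set is a limit of data sets on finite spaces (Theorem~\ref{thm:maximal}). These limits form the largest closed class, stable under those operations, on which $\dc$ is a metric (Corollary~\ref{cor:maximal}). Inside it we identify the completion of $\mathbf D$ (Theorem~\ref{thm:completion}). The theorem of~\cite{HSS} is not used in the proofs and follows as a special case.

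There are two applications. Every feature class of finite pseudo-dimension is reconstructible (Proposition~\ref{prop:vc}). An extended metric measure space is determined by its pyramid if and only if its $1$-Lipschitz functions with values in $[-1,1]$ are compact in measure (Theorem~\ref{thm:emm}). This weakens the hypothesis of the uniqueness theorem in~\cite{GSV} and supplies a converse.

Several ideas come from other fields. Theorem~\ref{thm:reconstruction} is a probabilistic counterpart of the description, by Hodkinson and Macpherson~\cite{HM}, of the countable structures in a finite relational language that are determined by their finite substructures. The proof of Theorem~\ref{thm:rigidity} follows the omitting types and back-and-forth pattern of the Ryll-Nardzewski theorem; for versions of that theorem involving approximate isomorphisms, see~\cite{BY,Hanson}. Our non-rigid examples rest on the limit random measures of Aldous~\cite{Aldous} and on a variant of the exchangeable approximation of Berkes and P\'eter~\cite{BP}, which we prove in the form needed.

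Section~\ref{sec:mds} introduces measured data sets and relates them to geometric ones. Sections~\ref{sec:reconstruction} and~\ref{sec:rigidity} treat reconstruction and rigidity. The largest class and the completion are the subject of Section~\ref{sec:completion}. Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:conclusion} closes with two questions.

\section{Measured Data Sets and Observable Distance}\label{sec:mds}

In this section we set up the larger class of data sets and check that it contains $\mathbf D$ isometrically.

All probability spaces are standard Borel, and $\N=\{1,2,\dots\}$. The space $L^0(\mu)$ of real random variables modulo null sets is separable and complete for the metric
\[
\me(f,g)=\me_\mu(f,g)\coloneqq\inf\{\epsilon\ge0\mid\mu(|f-g|>\epsilon)\le\epsilon\}
\]
of convergence in measure. Markov's inequality gives $\me(f,g)^2\le\int|f-g|\,d\mu$. For $k$-tuples $a,b$ put $\me(a,b)\coloneqq\max_i\me(a_i,b_i)$. Concatenation of tuples is written $ab$, and $\me_{\mathrm H}$ denotes the Hausdorff distance. Functions on a factor of a product are also regarded as functions on the product.

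The joint law of a finite or countable family $a$ is denoted by $\law(a)$, and spaces of laws carry the weak topology. A sequence in $L^0(\mu)$ is \emph{tight} if its sequence of laws is. Note that $\me(f,g)$ depends continuously on $\law(f,g)$, being the Prokhorov distance from $\law(f-g)$ to $\delta_0$.

\begin{definition}[measured data set]\label{def:mds}
A \emph{measured data set} is a triple $\sD=(X,F,\mu)$, where $(X,\mu)$ is a probability space and $F\subseteq L^0(\mu)$ is non-empty and closed. An \emph{embedding} of $\sD$ into $\sE=(Y,G,\mu')$ is a map $T\colon F\to G$ with $\law(Ta)=\law(a)$ for all finite tuples $a$ in $F$. An \emph{isomorphism} is a surjective embedding. The set of isomorphism classes is denoted by $\mathbf G$.
\end{definition}

A family that is not closed stands for its closure, and we sometimes name a data set by its feature set. Embeddings are isometric. If a countable family $(f_i)$ is dense in $F$ and a family $(g_i)$ in $G$ has the same law, then $f_i\mapsto g_i$ extends to an embedding, which is an isomorphism if $(g_i)$ is dense. In particular, if $m$ is the law of a dense sequence in $F$, then
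\[
\sD\cong\sD_m\coloneqq\bigl(\R^\N,\overline{\{x_1,x_2,\dots\}},m\bigr),
\]
where the $x_i$ are the coordinate functions.

\begin{definition}[observable distance]
Let $\sD=(X,F,\mu)$ and $\sE=(Y,G,\mu')$ be measured data sets, marked by tuples $a\in F^k$ and $b\in G^k$. Put
\[
\rho(a,b)=\rho((\sD,a),(\sE,b))\coloneqq\inf_\pi\max\{(\me_\pi)_{\mathrm H}(F,G),\,\me_\pi(a,b)\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. For $k=0$ this is the \emph{observable distance} $\dc(\sD,\sE)$.
\end{definition}

\begin{lemma}\label{lem:rho}
For every $k\ge0$ the following hold.
\begin{enumerate}
\item $\rho$ is a complete pseudo-metric on the data sets marked by $k$-tuples.
\item $\rho(a,Ta)=0$ for every isomorphism $T$, and $\rho(a,a')\le\me(a,a')$ for tuples in the same data set.
\item If $\rho(a,b)<\eta$, then the Prokhorov distance of $\law(a)$ and $\law(b)$, for the maximum norm, is at most $k\eta$. Moreover, for each finite tuple $a'$ in $F$ there is a tuple $b'$ in $G$ with $\rho(aa',bb')<\eta$.
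\end{enumerate}
\end{lemma}

\begin{proof}
(1) The triangle inequality follows by gluing two couplings along their common marginal. Given a Cauchy sequence $((X_n,F_n,\mu_n),a_n)$, pass to a subsequence with consecutive distances less than $2^{-n}$, and glue couplings witnessing this into a measure $\pi$ on $\prod_nX_n$. Since $L^0(\pi)$ is complete, the sets $F_n$ converge in Hausdorff distance to a non-empty closed set $G$, and the $a_n$ converge to a tuple in $G$. This is the required limit.

(2) Let $(f_n)$ be dense in $F$. Glue the laws of $(x,(f_n(x))_n)$ and $(y,(Tf_n(y))_n)$ along their common marginal on $\R^\N$. Under the resulting coupling $f_n=Tf_n$ almost surely for all $n$, so $f=Tf$ for all $f\in F$. The second assertion follows from the diagonal coupling.

(3) Use a coupling witnessing $\rho(a,b)<\eta$. The first assertion is a union bound, and the second follows by choosing each entry of $b'$ close to the corresponding entry of $a'$.
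\end{proof}

We consider geometric data sets with non-empty feature sets. In~\cite{HSS}, two of them are called isomorphic if there is a measure-preserving bijection $\phi\colon X_0\to X_1$ with $\overline{F_1}\circ\phi=\overline{F_0}$, the closures being pointwise. Their distance is defined through pairs of measure-preserving maps from $[0,1)$. Every such pair induces a coupling and every coupling arises in this way, so that distance agrees with ours.

\begin{proposition}\label{prop:geometric}
Two geometric data sets are isomorphic in the sense of~\cite{HSS} if and only if they are isomorphic as measured data sets.
\end{proposition}

\begin{proof}
Consider $1$-Lipschitz functions on a separable metric space with a measure of full support. Pointwise convergence of such functions is equivalent to convergence on any dense subset. It is therefore metrizable, and by passing to almost everywhere convergent subsequences we see that it agrees with convergence in measure. So the two closures of a feature set can be identified, and the forward implication follows.

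Conversely, let $e_i\colon X_i\to\R^\N$ ($i=0,1$) be given by dense sequences in $\overline{F_i}$ with the same law. Each $e_i$ is isometric for the supremum distance, and it maps Borel sets to Borel sets by the Lusin--Souslin theorem~\cite[(15.1)]{Kechris}. The set $e_0^{-1}(e_1(X_1))$ has full measure, hence is dense, and it is closed because $X_1$ is complete. By symmetry $e_0(X_0)=e_1(X_1)$. Thus $\phi\coloneqq e_1^{-1}\circ e_0$ is a measure-preserving bijection. It matches the two dense sequences, and hence their pointwise closures.
\end{proof}

From now on we regard $\mathbf D$ as a subset of $\mathbf G$.

\section{Reconstruction from Measurements}\label{sec:reconstruction}

We first ask when the joint laws of finitely many features determine a data set. The sets of these laws are the analogues of the measurements of a metric measure space~\cite{Gromov,Shioya}; see~\cite{Y2} for geometric data sets.

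\begin{definition}[reconstructible and rigid data sets]
The \emph{$k$-th measurement} of $\sD=(X,F,\mu)$ is
\[
\sM_k(\sD)\coloneqq\overline{\{\law(a)\mid a\in F^k\}}.
\]
We call $\sD$ \emph{reconstructible} if every measured data set $\sE$ with $\sM_k(\sE)=\sM_k(\sD)$ for all $k$ is isomorphic to $\sD$. We call $\sD$ \emph{rigid} if every measured data set $\sE$ with $\dc(\sD,\sE)=0$ is isomorphic to $\sD$.
\end{definition}

By Lemma~\ref{lem:rho}(3), data sets at distance zero have the same measurements. Hence reconstructible data sets are rigid.

\begin{definition}[twins]
Two features $f,f'\in F$ are \emph{twins}, written $f\sim f'$, if the map that exchanges them and fixes all other features is an automorphism of $\sD$.
\end{definition}

Conjugating transpositions shows that $\sim$ is an equivalence relation. Two finite tuples, each with distinct entries, have the same law if their corresponding entries are twins, since a product of transpositions of twins carries one to the other. Consequently, every injection $F\to F$ that maps each class into itself is an embedding.

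The elements of a class $E$ have a common law, and any two distinct ones have the same distance $r(E)>0$. If $f\ne f'$ are twins, then each other feature is equally far from both, so $f$ and $f'$ are isolated in $F$. In particular, all classes are countable. We shall study the following condition:
\begin{equation}\tag{T}\label{T}
\parbox{0.8\textwidth}{Every tight sequence in $F$ has a subsequence that converges in measure or consists of pairwise twins.}
\end{equation}
It is inherited by closed subsets of $F$.

\begin{lemma}\label{lem:universal}
If $\sD$ satisfies \eqref{T} and $\sM_k(\sE)\subseteq\sM_k(\sD)$ for all $k$, then $\sE$ embeds into $\sD$.
\end{lemma}

\begin{proof}
Let $(g_i)_{i\in J}$ be a countable dense family of distinct features of $\sE$. Choose $f_i^n\in F$ with $\law((f_i^n)_{i\in J})\to\law((g_i)_{i\in J})$ as $n\to\infty$. Each sequence $(f_i^n)_n$ is tight. By \eqref{T} and a diagonal argument, we may assume that $J=J_0\sqcup J_1$, where $(f_i^n)_n$ converges for $i\in J_0$ and eventually lies in an infinite class $E_i$ for $i\in J_1$.

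Let $\sigma\colon F\to F$ be an injection that maps each class into itself and omits infinitely many elements of each infinite class. Put $f_i\coloneqq\sigma(\lim_nf_i^n)$ for $i\in J_0$, and choose distinct $f_i\in E_i\setminus\sigma(F)$ for $i\in J_1$. Let $A\subseteq J$ be finite. For large $n$ the tuple $(\sigma f_i^n)_{i\in A}$ has distinct entries, because $\me(f_i^n,f_j^n)\to\me(g_i,g_j)$. Replacing $\sigma f_i^n$ by its twin $f_i$ for all $i\in A\cap J_1$ keeps the entries distinct, and so preserves the law. Letting $n\to\infty$, we obtain $\law((f_i)_{i\in A})=\law((g_i)_{i\in A})$. Thus $g_i\mapsto f_i$ extends to an embedding.
\end{proof}

The next proof ends with the surjectivity of isometric self-maps of compact spaces, which is also the tool behind~\cite[Proposition~3.5]{HSS}.

\begin{lemma}\label{lem:self}
If $\sD$ satisfies \eqref{T}, then the image of any embedding $T\colon F\to F$ contains every finite class and infinitely many elements of every infinite class.
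\end{lemma}

\begin{proof}
Let the \emph{type} of an infinite class $E$ consist of the law of its elements and the number $r(E)$. Only finitely many infinite classes have a given type. Indeed, suppose that $E_1,E_2,\dots$ are distinct and have the same type, with $r(E_n)=r$. An open ball of radius $r/2$ contains at most one point of $E_n$. So we can successively choose $f_n\in E_n$ at distance at least $r/2$ from all earlier choices, contrary to \eqref{T}.

If $E$ is an infinite class, then \eqref{T}, applied to an injective sequence in $T(E)$, gives a class $E'$ meeting $T(E)$ in an infinite set. It has the type of $E$. Since $Tf\sim Tf'$ implies $f\sim f'$, we have $T^{-1}(E')\subseteq E$. Hence $E\mapsto E'$ is injective and preserves types, so it permutes the infinite classes. This proves the assertion about infinite classes. It also shows that $T(K)\subseteq K$, where $K$ is the union of the finite classes.

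The set $K$ is closed, as its complement in $F$ consists of isolated points. For each law $\tau$, the set $K_\tau\coloneqq\{f\in K\mid\law(f)=\tau\}$ is therefore compact by \eqref{T}. The isometry $T$ maps $K_\tau$ into itself, hence onto itself. Thus $T(K)=K$.
\end{proof}

For the converse direction we recall the limit random measure of a tight sequence, cf.~\cite{Aldous}.

\begin{lemma}\label{lem:kernel}
Let $(f_n)$ be a tight sequence in $L^0(\mu)$ with no convergent subsequence. After passing to a subsequence, there is a probability kernel $(\nu_x)_{x\in X}$ from $X$ to $\R$ with the following properties. Equip $X\times\R^2$ with the measure $\mu(dx)\nu_x(dy)\nu_x(dy')$, and let $g,g'$ be the two real coordinates. Then
\[
\law(a,f_n)\to\law(a,g),\qquad\law(a,f_n,g')\to\law(a,g,g')
\]
for every finite tuple $a$ in $L^0(\mu)$. Moreover, $g,g'\notin L^0(\mu)$ and $g\neq g'$.
\end{lemma}

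\begin{proof}
Give $X$ a compatible Polish topology. The laws of $(x,f_n(x))$ are tight, so a subsequence converges to a measure $\mu(dx)\nu_x(dy)$. Hence
\[
\int u\cdot\beta(f_n)\,d\mu\longrightarrow\int u(x)\int\beta\,d\nu_x\,d\mu(x)
\]
for bounded continuous $u$ and $\beta$. By approximation in $L^1(\mu)$, this holds for bounded measurable $u$ as well. Take $u(x)=\alpha(a(x))\int\gamma\,d\nu_x$ with $\alpha,\gamma$ bounded and continuous. Since the laws in question are tight and product functions determine measures, both limits follow.

If $g$ were equal to some $h\in L^0(\mu)$, then $\law(h,f_n)\to\law(h,h)$ would give $f_n\to h$. So $g\notin L^0(\mu)$, and likewise for $g'$. Finally, $g=g'$ would make almost every $\nu_x$ a point mass and so give $g\in L^0(\mu)$.
\end{proof}

\begin{theorem}\label{thm:reconstruction}
A measured data set is reconstructible if and only if it satisfies~\eqref{T}.
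\end{theorem}

\begin{proof}
($\Longleftarrow$) Let $\sD=(X,F,\mu)$ satisfy \eqref{T}, and let $\sE$ have the same measurements. By Lemma~\ref{lem:universal}, we may take the feature set $G$ of $\sE$ to be a closed subset of $F$. Then $G$ satisfies \eqref{T}, so the same lemma embeds $F$ into $G$. By Lemma~\ref{lem:self}, $G$ contains all finite classes of $F$ and an infinite part of each infinite class. There is thus a bijection $F\to G$ mapping each class into itself, and it is an isomorphism.

($\Longrightarrow$) Let $\sD$ be reconstructible. We first choose a generic description of $\sD$. Let $P$ be the closure of $\{\law(a)\mid a\in F^\N\}$ among the probability measures on $\R^\N$. This is a Polish space, and $m\in P$ if and only if $\sM_k(\sD_m)\subseteq\sM_k(\sD)$ for all $k$. Let $U$ be an open set meeting $\sM_k(\sD)$. The set of $m\in P$ under which some $k$-tuple of coordinates has its law in $U$ is open. It is also dense, since we may alter $k$ arbitrarily late terms of any $a\in F^\N$. Using countable bases, we see that $\sD_m$ has the same measurements as $\sD$ for comeagre many $m\in P$.

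Let $C_{ij}$ be the set of $m\in P$ such that $x_i\sim x_j$ in $\sD_m$. As the coordinates are dense in $\sD_m$, we have $m\in C_{ij}$ if and only if, for every finite tuple $z$ of coordinates, either some entry of $z$ equals $x_i$ or $x_j$ in $L^0(m)$, or $(x_i,x_j,z)$ and $(x_j,x_i,z)$ have the same law under $m$. For each $z$ this is a finite union of closed conditions. So $C_{ij}$ is closed, and its boundary in $P$ is nowhere dense. By Baire's theorem, we can fix $m\in P$ outside all these boundaries such that $\sD_m$ has the same measurements as $\sD$.

Now let $(f_n)$ be a tight sequence in $F$ with no convergent subsequence. Apply Lemma~\ref{lem:kernel} and consider the closed set $F'\coloneqq F\cup\{g,g'\}$. It has the same measurements as $F$, because
\[
\law(a,g,g')=\lim_n\law(a,f_n,g')=\lim_n\lim_l\law(a,f_n,f_l)
\]
for all finite tuples $a$ in $F$. By reconstructibility, $F'$ is isomorphic to $\sD_m$, so it has a dense sequence $(u_l)$ with law $m$. The features $g,g'$ are distinct twins in $F'$ and hence isolated. Therefore $g=u_i$ and $g'=u_j$ for some $i,j$. Thus $m$ belongs to $C_{ij}$, and by its choice to the interior of $C_{ij}$. So there are $k\ge i,j$ and a neighbourhood $V$ of $\law(u_1,\dots,u_k)$ such that $C_{ij}$ contains each member of $P$ whose marginal on the first $k$ coordinates lies in $V$.

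Replace every occurrence of $g$ in $(u_1,\dots,u_k)$ by $f_n$, and append the whole sequence $(u_l)$. The result is a dense sequence in $F'$, whose law $m_n$ lies in $P$. By Lemma~\ref{lem:kernel}, $m_n\in C_{ij}$ for large $n$, which says that $f_n\sim g'$ in $F'$. Hence the $f_n$ are eventually pairwise twins in $F'$, and so in $F$.
\end{proof}

Call a measured data set \emph{proper} if each tight sequence of features has a convergent subsequence. Since distinct twins are isolated, we obtain the following.

\begin{corollary}\label{cor:proper}
Every proper data set is reconstructible, and hence rigid. A data set without isolated features is reconstructible if and only if it is proper.
\end{corollary}

\section{Rigidity of Data Sets}\label{sec:rigidity}

We turn to the separation property of $\dc$ itself. Although rigidity refers to all other data sets, it can be decided by comparing $\sD=(X,F,\mu)$ with itself. The set $F^k$ carries both the metric $\me$ and the weaker pseudo-metric $\rho$. Topological terms refer to $\me$ unless $\rho$ is named.

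\begin{lemma}\label{lem:omit}
Let $\sD$ be rigid and let $B\subseteq F^k$ be non-empty and open. Then $N\coloneqq\{a\in F^k\mid\rho(a,B)=0\}$ has non-empty $\rho$-interior in $F^k$.
\end{lemma}

\begin{proof}
Suppose not. We construct couplings $\pi_n$ of $\mu$ with itself and glue them successively, so that $\pi_n$ becomes the law of the coordinates $n,n+1$ of $X^\N$. Write $j_nf$ for $f$ evaluated at the $n$-th coordinate, and put $F_n\coloneqq j_n(F)$. We also choose $\eta_n>0$ such that
\[
\eta_1=1,\qquad\eta_{n+1}\le\eta_n/2,\qquad\me_{\mathrm H}(F_n,F_{n+1})<\eta_n.
\]
Fix a countable dense set $C\subseteq F^k$ and a sequence $(l_n,c_n)$ that runs through all of $\N\times C$ and satisfies $l_n\le n$.

Suppose that $\pi_1,\dots,\pi_{n-1}$ and $\eta_1,\dots,\eta_n$ are chosen. As $\me_{\mathrm H}(F_{l_n},F_n)<2\eta_{l_n}$, there is $a_n\in F^k$ with $\me(j_na_n,j_{l_n}c_n)<2\eta_{l_n}$. By our supposition, there is $a_n'\in F^k\setminus N$ with $\rho(a_n,a_n')<\eta_n$. Let $\pi_n$ witness this inequality, and put $\eta_{n+1}\coloneqq\min\{\eta_n/2,\rho(a_n',B)/3\}$.

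The sets $F_n$ converge to a closed set $G$ with $\me_{\mathrm H}(F_n,G)<2\eta_n$. It defines a data set at distance zero from $\sD$. Choose $b_n\in G^k$ with $\me(b_n,j_{n+1}a_n')<2\eta_{n+1}$. Then $\rho(b_n,a_n')<2\eta_{n+1}<\rho(a_n',B)$, whence $\rho(b_n,B)>0$. Furthermore,
\[
\me(b_n,j_{l_n}c_n)<2\eta_{n+1}+\eta_n+2\eta_{l_n}\le4\eta_{l_n}.
\]
For each $l$, every point of $G^k$ is within $2\eta_l$ of $j_l(C)$, so $\{b_n\mid n\in\N\}$ is dense in $G^k$. By rigidity there is an isomorphism $G\to F$, and it must send some $b_n$ into $B$. Then $\rho(b_n,B)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:homogeneous}
Let $\sD$ be rigid, $a\in F^k$ and $\epsilon>0$. There is $\eta>0$ such that, for every $b\in F^k$ with $\rho(a,b)<\eta$, some automorphism $T$ of $\sD$ satisfies $\me(a,Tb)\le6\epsilon$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:omit} to the open ball $B$ of radius $\epsilon$ about $a$. Since $B$ is $\rho$-dense in $N$, there are $a^*\in B$ and $\eta=\eta(a,\epsilon)\in(0,\epsilon/2]$ such that $N$ contains the open $\rho$-ball of radius $\eta$ about $a^*$. If $\rho(a,b)<\eta$, then Lemma~\ref{lem:rho}(3) gives $b'$ with $\rho(aa^*,bb')<\eta$. It follows that $b'\in N$ and $\me(b,b')<\epsilon+2\eta\le2\epsilon$. We have shown, for tuples of any length:
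\begin{equation}\tag{$*$}\label{star}
\parbox{0.8\textwidth}{If $\rho(a,b)<\eta(a,\epsilon)$, there is $b'$ with $\me(b,b')<2\epsilon$ such that, for every $\delta>0$, some $a'$ satisfies $\me(a,a')<\epsilon$ and $\rho(a',b')<\delta$.}
\end{equation}

Let $\rho(a,b)<\eta(a,\epsilon)$. Put $a^0\coloneqq a$, $b^0\coloneqq b$ and $\epsilon_n\coloneqq2^{-n}\epsilon$, and let $(u_j)_{j\ge0}$ list each element of a countable dense subset of $F$ infinitely often. Suppose that $n=2j$ and $\rho(a^n,b^n)<\eta(a^n,\epsilon_n)$. Take $b'$ from \eqref{star} and put $b^{n+1}\coloneqq b'u_j$. Then take $a'$ from \eqref{star} for $\delta\coloneqq\eta(b^{n+1},\epsilon_{n+1})$, and extend it by Lemma~\ref{lem:rho}(3) to a tuple $a^{n+1}$ with $\rho(a^{n+1},b^{n+1})<\delta$. For $n=2j+1$, do the same with the two sides exchanged.

In step $n$, the existing entries move by less than $\epsilon_n$ on one side and by less than $2\epsilon_n$ on the other. So the tuples converge entrywise to sequences $a^\infty,b^\infty\in F^\N$. Both are dense in $F$, and they have the same law because $\rho(a^n,b^n)\to0$. The automorphism $T$ with $Tb^\infty=a^\infty$ satisfies $\me(a,Tb)\le\sum_{n\ge0}3\epsilon_n=6\epsilon$.
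\end{proof}

\begin{theorem}\label{thm:rigidity}
A measured data set $\sD=(X,F,\mu)$ is rigid if and only if, for every $k\in\N$ and every $\rho$-Cauchy sequence $(a_n)$ in $F^k$, there are automorphisms $T_n$ of $\sD$ such that $(T_na_n)$ converges in measure.
\end{theorem}

\begin{proof}
($\Longrightarrow$) By Lemma~\ref{lem:rho}(1), the marked data sets $(\sD,a_n)$ have a $\rho$-limit $(\sE,a)$. Since $\dc(\sD,\sE)=0$, we may assume $\sE=\sD$. Lemma~\ref{lem:homogeneous} now yields automorphisms $T_n$ with $T_na_n\to a$.

($\Longleftarrow$) Let $\dc(\sD,\sE)=0$, and let $G$ be the feature set of $\sE$. We need two observations.

(i) \emph{For each $b\in G^k$ there is $c\in F^k$ with $\rho(c,b)=0$.} Indeed, Lemma~\ref{lem:rho}(3) gives $a_n\in F^k$ with $\rho(a_n,b)\to0$. This sequence is $\rho$-Cauchy, and $c\coloneqq\lim_nT_na_n$ works by Lemma~\ref{lem:rho}(2).

(ii) \emph{For $a\in F^k$ and $\epsilon>0$ there is $\eta>0$ such that each $c\in F^k$ with $\rho(a,c)<\eta$ satisfies $\me(a,Tc)<\epsilon$ for some automorphism $T$.} Otherwise there are counterexamples $c_n$ with $\rho(a,c_n)\to0$. As the automorphisms form a group of isometries, the $\rho$-Cauchy sequence $a,c_1,a,c_2,\dots$ then violates the hypothesis.

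Suppose that $a$ and $b$ are tuples in $F$ and $G$ with $\rho(a,b)=0$, and let $u\in F$, $v\in G$ and $\epsilon>0$. By (i) there is a tuple $cw$ in $F$ with $\rho(cw,bv)=0$. Since $\rho(a,c)=0$, we may assume by (ii) that $\me(a,c)<\epsilon$. By Lemma~\ref{lem:rho}(3), choose $v'\in G$ such that $\rho(cwu,bvv')$ is less than the number $\eta$ that (ii) assigns to $cwu$ and $\epsilon$. Applying (i) and (ii) again, we find a tuple $a^+$ in $F$ with
\[
\rho(a^+,bvv')=0,\qquad\me(a^+,cwu)<\epsilon.
\]
In passing from $(a,b)$ to $(a^+,bvv')$, the entries of $a$ move by less than $2\epsilon$, and an entry within $\epsilon$ of $u$ is added.

Start from the empty tuples and repeat this step with $\epsilon=2^{-n}$. Let $u$ and $v$ run through countable dense subsets of $F$ and $G$, visiting each element infinitely often. In the limit we obtain dense sequences in $F$ and $G$ with the same law. Hence $\sD\cong\sE$.
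\end{proof}

\begin{remark}\label{rem:indicators}
Let $F$ consist of all indicator functions on $[0,1]$ with Lebesgue measure. Along a $\rho$-Cauchy sequence in $F^k$, the laws on $\{0,1\}^k$ converge. Measure-preserving transformations turn the $2^k$ cells of each tuple into consecutive intervals in a fixed order, and the resulting tuples converge. So $F$ is rigid. It has no isolated points and is not proper, so it is not reconstructible.
\end{remark}

\section{Finite Approximation and Completion}\label{sec:completion}

In practice, features are selected, shifted, scaled down and truncated. We now determine the data sets whose rigidity survives such operations. Write $\Lip_1(\R)$ for the $1$-Lipschitz functions $\R\to\R$, and $\Lip_1^1(\R)$ for those with values in $[-1,1]$.

\begin{definition}[derived and finitely approximable data sets]
A measured data set $(X,G,\mu)$ is \emph{derived from} $\sD=(X,F,\mu)$ if $G\subseteq\overline{\Lip_1(\R)\circ F}$. We call $\sD$ \emph{finitely approximable} if, for every $\epsilon>0$, there is a finite measurable partition $\sP$ of $X$ such that each feature is within distance $\epsilon$ of a function constant on the cells of $\sP$.
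\end{definition}

The following proposition is our source of non-rigid data sets. The approximation in its proof is a version of the theorem of Berkes and P\'eter~\cite{BP} that also keeps track of an initial segment and of one additional variable.

\begin{proposition}\label{prop:nonrigid}
Let $(f_n)$ be a sequence in $L^0(\mu)$ with values in $[-1,1]$ and no convergent subsequence. After passing to a subsequence, there are $c_n\in[0,1]$ such that $A\coloneqq\{f_n+c_n\mid n\in\N\}$ is at observable distance zero from continuum many pairwise non-isomorphic measured data sets.
\end{proposition}

\begin{proof}
Take $\nu$ and $g$ from Lemma~\ref{lem:kernel}; we may assume that all $\nu_x$ are supported in $[-1,1]$. Let $W$ be the $L^1$-Wasserstein distance on the compact space of probability measures on $[-1,1]$. Alternately choose finite partitions $\sP_0,\sP_1,\dots$, each refining the last, and the terms of a subsequence, again denoted by $(f_n)$, such that:
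\begin{itemize}
\item[(a)] on each cell of $\sP_n$, the maps $f_1,\dots,f_n$ and $x\mapsto\nu_x$ oscillate by at most $2^{-n}$;
\item[(b)] $W(\law(f_n\mid Q),\nu_x)\le2^{2-n}$ for all non-null $Q\in\sP_{n-1}$ and $x\in Q$.
\end{itemize}
Compactness allows (a). For (b), note that the conditional laws on $Q$ converge to the average of $\nu$ over $Q$, which is within $2^{1-n}$ of $\nu_x$ by convexity of $W$. We ignore null cells from now on. Choose a point in each cell of $\sP_n$, and let $p_n(x)$ be the point chosen in the cell of $x$.

Fix $N\in\N$ and put $\kappa_x\coloneqq\nu_{p_N(x)}$. Extend $(X,\mu)$ by uniform variables $U_0,U_1,\dots$ on $[0,1]$, independent of each other and of $x$. We define random variables $h_n$, $n\ge0$, as follows.

For $1\le n\le N$ put $h_n\coloneqq f_n\circ p_N$. Let $f_0$ and $h_0$ be the values at $U_0$ of the quantile functions of $\nu_x$ and $\kappa_x$. Then $(x,f_0)$ has the law of $(x,g)$, and $\mathbb E|f_0-h_0|\le2^{-N}$. For $n>N$ and $Q\in\sP_{n-1}$, the kernel $\kappa$ has a constant value $\kappa_Q$ on $Q$, and (a) and (b) give
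\[
W(\law(f_n\circ p_n\mid Q),\kappa_Q)\le2^{-n}+2^{2-n}+2^{-N}.
\]
Choose $h_n$ as a function of $U_n$ and of the cell of $\sP_n$ such that, conditionally on each $Q\in\sP_{n-1}$, the pair $(f_n\circ p_n,h_n)$ is an optimal coupling of these two measures. In all cases $\mathbb E|f_n-h_n|\le2^{2-N}$, so that
\begin{equation}\label{eq:close}
\me(f_n,h_n)\le2^{1-N/2}\qquad(n\ge0).
\end{equation}
For $n>N$, the variables $h_0,\dots,h_{n-1}$ are determined by $\sP_{n-1}$ and $U_0,\dots,U_{n-1}$, and the conditional law of $h_n$ given these data is $\kappa$. Hence, conditionally on a cell of $\sP_N$, the variables $h_0,h_{N+1},h_{N+2},\dots$ are independent and identically distributed, while $h_1,\dots,h_N$ are constant.

Let $(c_n)_{n\in\N}$ be a dense sequence in $[0,1]$, chosen independently of $N$. For $t\in[0,1]$ put $A_t\coloneqq A\cup\{g+t\}$ and $c_0\coloneqq t$. Choose $n_0=0$ and $N<n_1<n_2<\cdots$ with $|c_{n_j}-t|\le2^{-N}$. Let $\theta\colon\N\cup\{0\}\to\N$ be the bijection that sends $n_j$ to $n_{j+1}$ and fixes all other indices. By the preceding paragraph, $(h_n+c_n)_{n\ge0}$ has the same law as $(h_{\theta(n)}+c_n)_{n\ge0}$. The latter family is within Hausdorff distance $2^{1-N}$ of $\{h_n+c_n\mid n\in\N\}$. Using \eqref{eq:close} twice, we get
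\[
\dc(A,A_t)\le2^{2-N/2}+2^{1-N}.
\]
Since $N$ was arbitrary, $\dc(A,A_t)=0$.

The sequence $(f_n+c_n)_{n\in\N}$ has no convergent subsequence, so $A$ and $A_t$ are closed. The set of laws of individual features is an isomorphism invariant. For $A_t$ it consists of a fixed countable set together with $\law(g+t)$, and $t\mapsto\law(g+t)$ is injective. After countably many $t$ are discarded, the $A_t$ are therefore pairwise non-isomorphic.
\end{proof}

\begin{theorem}\label{thm:maximal}
For a measured data set $\sD=(X,F,\mu)$, the following are equivalent.
\begin{enumerate}
\item $\sD$ is finitely approximable.
\item $\sD$ is a $\dc$-limit of measured data sets on finite probability spaces.
\item $\Lip_1^1(\R)\circ F$ is totally bounded in $L^0(\mu)$.
\item Every data set derived from $\sD$ is reconstructible.
\item Every data set derived from $\sD$ is rigid.
\end{enumerate}
\end{theorem}

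\begin{proof}
(1)$\Longrightarrow$(2). Replace each feature by an approximating step function, viewed as a function on the finite set of cells.

(2)$\Longrightarrow$(3). Suppose that a coupling $\pi$ puts $F$ within $\epsilon$ of a family of functions on a finite space $Y$. Composition with a $1$-Lipschitz function does not increase $\me_\pi$. So $\Lip_1^1(\R)\circ F$ lies within $\epsilon$ of the compact subset $[-1,1]^Y$ of $L^0(\pi)$. As $\epsilon$ is arbitrary, (3) follows.

(3)$\Longrightarrow$(1). Let $(\sP_n)$ be a refining sequence of finite partitions generating the $\sigma$-algebra of $X$. The uniformly bounded set $H\coloneqq\Lip_1^1(\R)\circ F$ is totally bounded in $L^2(\mu)$, whence
\[
\delta_n\coloneqq\sup\nolimits_{h\in H}\|h-\mathbb E(h\mid\sP_n)\|_2\longrightarrow0.
\]
Draw a cell of $\sP_n$ according to $\mu$, and then two independent points $x,y$ from the conditional measure on it. For $h\in H$ we have $\mathbb E|h(x)-h(y)|^2\le2\delta_n^2$. Apply this to $\cos(tf)$ and $\sin(tf)$, where $f\in F$ and $t\in[0,1]$, and integrate over $t$. Since
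\[
\int_0^1|e^{its}-1|^2\,dt=2-2\,\frac{\sin s}{s}\ge\tfrac14\min\{1,s^2\},
\]
we obtain $\mathbb E\min\{1,|f(x)-f(y)|^2\}\le16\delta_n^2$. By Fubini's theorem we can fix a value of $y$ in each cell without increasing this expectation. This gives a function $f'$, constant on the cells, with $\int\min\{1,|f-f'|^2\}\,d\mu\le16\delta_n^2$. Markov's inequality yields $\me(f,f')\le(16\delta_n^2)^{1/3}$, uniformly in $f$.

(1)$\Longrightarrow$(4). Derived data sets inherit (1). By Corollary~\ref{cor:proper}, it suffices to show that (1) implies properness. Let $(f_n)$ be tight in $F$ and let $\epsilon>0$. Take $\sP$ as in the definition, and $R$ with $\mu(|f_n|>R)\le\epsilon$ for all $n$. Truncating the approximating step functions at $\pm R$ shows that every $f_n$ is within $2\epsilon$ of the compact set $[-R,R]^{\sP}$. So $(f_n)$ is totally bounded and has a convergent subsequence.

(4)$\Longrightarrow$(5). Reconstructible data sets are rigid.

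(5)$\Longrightarrow$(3). If (3) fails, then $\Lip_1^1(\R)\circ F$ contains a sequence with no convergent subsequence. The set $A$ of Proposition~\ref{prop:nonrigid} is derived from $\sD$ and is not rigid.
\end{proof}

Let $\mathbf A\subseteq\mathbf G$ be the class of finitely approximable data sets.

\begin{corollary}\label{cor:maximal}
The observable distance is a complete metric on $\mathbf A$. Among the $\dc$-closed subsets of $\mathbf G$ that are stable under passing to derived data sets, $\mathbf A$ is the largest on which $\dc$ is a metric.
\end{corollary}

\begin{proof}
The class $\mathbf A$ is stable by (1), closed by (2), and consists of rigid data sets by (5). It is complete by Lemma~\ref{lem:rho}(1). A closed subset of $\mathbf G$ contains everything at distance zero from its members. If $\dc$ is a metric on it, then its members are rigid. If it is also stable, then they satisfy (5).
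\end{proof}

It remains to locate $\mathbf D$ in $\mathbf A$. Extending the terminology of~\cite{GSV}, we call $(X,F,\mu)$ \emph{concentrated} if, for each $\epsilon>0$, there is a finite set $S\subseteq F$ such that every feature has distance less than $\epsilon$ from $S+\R$.

\begin{theorem}\label{thm:completion}
The closure of $\mathbf D$ in $\mathbf G$ is the class of concentrated data sets, and it is contained in $\mathbf A$. In particular, $\dc$ is a metric on $\mathbf D$, and the concentrated data sets form its completion.
\end{theorem}

\begin{proof}
For a geometric data set and a point $x_0\in X$, the set $\{f-f(x_0)\mid f\in F\}$ is relatively compact for pointwise convergence, and hence totally bounded in measure. So geometric data sets are concentrated. The property passes to limits. Indeed, if $S$ works for $\sE$ and $\epsilon$, and $\dc(\sD,\sE)<\epsilon$, then features of $\sD$ close to those of $S$ under a suitable coupling work for $\sD$ and $3\epsilon$.

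Conversely, let $\sD$ be concentrated and let $S$ work for $\epsilon$. Approximate the members of $S$ within $\epsilon$ by step functions for a common finite partition, obtaining a finite set $S'$. Then
\[
G\coloneqq\{h\in S'+\R\mid\me(h,F)<2\epsilon\}
\]
satisfies $\me_{\mathrm H}(F,G)\le2\epsilon$. This shows $\sD\in\mathbf A$. Since $S'$ is finite, $d_G$ is a finite pseudo-metric on the set of non-null cells. Identifying cells at distance zero gives a geometric data set within $2\epsilon$ of $\sD$. The last assertion follows from Proposition~\ref{prop:geometric} and Corollary~\ref{cor:maximal}.
\end{proof}

\begin{remark}
None of the implications
\begin{align*}
\text{geometric}&\Longrightarrow\text{concentrated}\Longrightarrow\text{finitely approximable}\\
&\Longrightarrow\text{proper}\Longrightarrow\text{reconstructible}\Longrightarrow\text{rigid}
\end{align*}
can be reversed. The indicators of the intervals $[0,t]$ in $[0,1]$ form a compact set in which a dense sequence has an atomless law. A geometric data set with $\{0,1\}$-valued features has a countable underlying space, so this example is concentrated but not geometric. The set of all functions on two atoms is finitely approximable but not concentrated. The linear functions on $[0,1]$ form a proper data set, and the functions $\sin(nx)$ show that it violates Theorem~\ref{thm:maximal}(3). A sequence of independent fair signs consists of twins, so it is reconstructible but not proper. The last case is Remark~\ref{rem:indicators}.
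\end{remark}

\section{Applications}\label{sec:applications}

We apply the results to two kinds of features: the classes used in statistical learning, and the Lipschitz functions of an extended metric.

\subsection{Feature Classes of Finite Pseudo-Dimension}

A set $H$ of measurable functions on $X$ has \emph{finite pseudo-dimension} if the subgraphs $\{(x,t)\mid t<h(x)\}$, $h\in H$, form a Vapnik--Chervonenkis class. Examples are the indicators of half-spaces in $\R^d$ and the polynomials of bounded degree. No bound on the size or the Lipschitz constants of the functions is involved.

\begin{proposition}\label{prop:vc}
If $H\ne\emptyset$ has finite pseudo-dimension, then $(X,\overline H,\mu)$ is proper, and hence reconstructible and rigid, for every probability measure $\mu$ on the standard Borel space $X$.
\end{proposition}

\begin{proof}
By a theorem of Dudley~\cite{Dudley}, a Vapnik--Chervonenkis class of measurable sets is totally bounded in $L^1$ of every probability measure. Apply this to the subgraphs and to the product of $\mu$ with the standard Gaussian measure, whose distribution function we denote by $\Phi$. The distance between the subgraphs of $h$ and $h'$ is $\int|\Phi\circ h-\Phi\circ h'|\,d\mu$, so $\Phi\circ\overline H$ is totally bounded in $L^1(\mu)$. Every sequence in $\overline H$ thus has a subsequence converging almost everywhere in $[-\infty,\infty]$. If the sequence is tight, the limit is finite almost everywhere.
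\end{proof}

\subsection{Extended Metric Measure Spaces}

We use the definitions of~\cite{GSV}. An \emph{emm-space} $\sX$ is a Polish space $X$ with a Borel probability measure $\mu$ and a complete, lower semicontinuous extended metric $d\colon X^2\to[0,\infty]$ whose topology is at least as fine as that of $X$. Two emm-spaces are \emph{isomorphic} if some measure-preserving map between them is isometric on a set of full measure. The space $\sX$ \emph{dominates} $\sY$ if some measure-preserving map $X\to Y$ is $1$-Lipschitz on a set of full measure. The \emph{pyramid} of $\sX$ is the closure, for Gromov's box distance $\square$, of the set of metric measure spaces dominated by $\sX$.

Let $L(\sX)\subseteq L^0(\mu)$ be the closed set of functions that are $1$-Lipschitz on some set of full measure, and put $\sX_\bullet\coloneqq(X,L(\sX),\mu)$. For any non-empty family $H$ of random variables, let $\langle H\rangle$ be the closure of the set of all $\phi(a)$, where $k\in\N$, $a\in H^k$ and $\phi\colon(\R^k,\|\cdot\|_\infty)\to\R$ is $1$-Lipschitz. Then $\langle\langle H\rangle\rangle=\langle H\rangle$ and $\langle L(\sX)\rangle=L(\sX)$, and the measurements of $\langle H\rangle$ depend only on those of $H$. The next lemma translates between the two settings; compare the representation of pyramids in~\cite{GSV}.

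\begin{lemma}\label{lem:dictionary}
Let $\sX$ and $\sY$ be emm-spaces.
\begin{enumerate}
\item $\sX\cong\sY$ if and only if $\sX_\bullet\cong\sY_\bullet$.
\item $\sX$ and $\sY$ have the same pyramid if and only if $\sX_\bullet$ and $\sY_\bullet$ have the same measurements.
\item Every measured data set with $F=\langle F\rangle$ is isomorphic to $\mathscr Z_\bullet$ for some emm-space $\mathscr Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a law $m$ on $\R^\N$, let $\mathscr R_m$ be the emm-space given by the product topology, the supremum distance and $m$.

(1) An isomorphism restricts to an isometric Borel isomorphism between sets of full measure, which gives the forward implication. For the converse, take increasing compact sets $K_j\subseteq X$ with $\mu(K_j)\to1$ and a countable base $(V_l)$ of $X$. The functions $\min\{d(\cdot,K_j\cap\overline{V_l}),R\}$, $R\in\N$, are lower semicontinuous and $1$-Lipschitz. By lower semicontinuity of $d$, the supremum of their increments equals $d$ on $\bigcup_jK_j$. Each of them is an almost everywhere limit of terms of any dense sequence $(f_n)$ in $L(\sX)$. Hence $d(x,y)=\sup_n|f_n(x)-f_n(y)|$ for all $x,y$ in a set of full measure. So $\sX\cong\mathscr R_m$, where $m$ is the law of $(f_n)$. If $\sX_\bullet\cong\sY_\bullet$, the same $m$ serves for $\sY$.

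(2) We use three facts from~\cite[Chapters~4 and~5]{Shioya}: $\dc\le\square$; weak convergence of measures on a fixed separable complete metric space implies box convergence; and every metric measure space is a box limit of spaces $(\R^k,\|\cdot\|_\infty,\tau)$ that it dominates. By the first, $\sM_k(\sX_\bullet)$ is the closure of the union of the $k$-th measurements of the members of the pyramid. By the other two, the pyramid is the box closure of the set of all $(\R^k,\|\cdot\|_\infty,\tau)$ with $k\in\N$ and $\tau\in\sM_k(\sX_\bullet)$.

(3) We may assume that the data set is some $\sD_m$. Then $F\subseteq L(\mathscr R_m)$. Let $f\in L(\mathscr R_m)$. By Lusin's theorem, $f$ is continuous and $1$-Lipschitz on compact sets $K$ of measure arbitrarily close to $1$. For such a set $K$, the functions
\[
f_k(x)\coloneqq\min_{y\in K}\Bigl(f(y)+\max_{i\le k}|x_i-y_i|\Bigr)
\]
belong to $\langle F\rangle=F$, increase with $k$, and are at most $f$ on $K$. If $x\in K$ and $y$ is a cluster point of the minimizers, then $\lim_kf_k(x)\ge f(y)+\|x-y\|_\infty\ge f(x)$. So $f_k\to f$ on $K$. As $F$ is closed, $f\in F$.
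\end{proof}

\begin{theorem}\label{thm:emm}
An emm-space $\sX$ is, up to isomorphism, the only emm-space with its pyramid if and only if $\{f\in L(\sX)\mid|f|\le1\}$ is compact in $L^0(\mu)$.
\end{theorem}

\begin{proof}
Put $F\coloneqq L(\sX)$. The set in the statement is closed and equals $\Lip_1^1(\R)\circ F$. If it is compact, then $\sX_\bullet$ is reconstructible by Theorem~\ref{thm:maximal}, and Lemma~\ref{lem:dictionary} gives uniqueness.

Suppose that it is not compact. Call a feature set $G$ \emph{full} if $2h\in G$ for every $h\in G$ such that $G\cup\{2h\}$ has the same measurements as $G$. This property is invariant under isomorphism. By Zorn's lemma, there is a maximal set $G_0$ with $F\subseteq G_0\subseteq L^0(\mu)$ that has the same measurements as $F$. By maximality, $G_0=\langle G_0\rangle$ and $G_0$ is full.

Now take a sequence in $F$, bounded by $1$, with no convergent subsequence, and let $g,g'$ be as in Lemma~\ref{lem:kernel}. The set $F\cup\{g\}$ has the same measurements as $F$, and hence so does $\langle F\cup\{g\}\rangle$. Put $G_1\coloneqq\langle F\cup\{g/2\}\rangle$. All of
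\[
F\subseteq G_1\subseteq G_1\cup\{g\}\subseteq\langle F\cup\{g\}\rangle
\]
have the same measurements. Viewed as a function on $X\times\R$, each $h\in G_1$ satisfies
\[
|h(x,g)-h(x,g')|\le\tfrac12|g-g'|\quad\text{almost surely}.
\]
Indeed, this holds for the generators and is preserved by $1$-Lipschitz combinations and by limits in measure. Since $g\ne g'$, we conclude that $g\notin G_1$, so $G_1$ is not full. By Lemma~\ref{lem:dictionary}, $G_0$ and $G_1$ come from two non-isomorphic emm-spaces, both having the pyramid of $\sX$.
\end{proof}

The condition in Theorem~\ref{thm:emm} is strictly weaker than the compactness modulo constants assumed in~\cite{GSV}, as two atoms at infinite distance show.

\section{Conclusion}\label{sec:conclusion}

The observable distance separates data sets under conditions much weaker than the existence of a separable feature metric. For arbitrary measurable features on standard probability spaces, we have characterized reconstruction from measurements, rigidity, and rigidity of all derived data sets. The last property singles out a complete metric space that properly contains the completion of $\mathbf D$.

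We leave two questions open. The first is which cardinalities can occur for the set of isomorphism classes at distance zero from a given data set. The second is whether the criterion of Theorem~\ref{thm:rigidity} has a more geometric form for the data sets $\sX_\bullet$ of emm-spaces.

\end{document}
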